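# Priority Transparency, Costly Learning, and the Limits of Partial Disclosure in a Two-School Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Artemov and Pan (2026) show that pooling students' priorities can yield higher welfare than disclosing them, because more students then learn their own preferences. We determine how large this advantage can be in finite versions of their market, which has one scarce school and one unconstrained school. Students have independent, identically distributed private types. Before they learn, the designer may send arbitrary correlated signals about priorities and capacity. If capacity is fixed, or has a nondecreasing hazard rate given the designer's information, no equilibrium of any policy yields more than three times the surplus of the maximum-information equilibrium under full disclosure. The factor three cannot be improved. With a fixed capacity of $q$ seats, the worst-case factor is $1+\sqrt{(\ln q)/q}+O(1/\sqrt q)$, and a two-band policy attains this expression. Under unrestricted capacity uncertainty, no constant bound exists.

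## 1 Introduction

An admissions authority must decide what applicants are told about their priorities before they begin to research schools. It can release exact ranks, report broad bands, or say nothing. The choice affects who investigates, because information is worth more to a student who expects to have a choice. It also affects everyone further down the list, because a student who discovers a good fit elsewhere leaves a popular seat to someone else.

Artemov and Pan (2026) find that theory and evidence disagree about this choice. In their model, a policy with two bands can outperform full disclosure. In their three-student market with a common learning cost, it raises the gain from learning by up to one quarter. Their subjects nevertheless do best under full disclosure, where they make fewer mistakes, and the authors recommend it on that ground.

This recommendation leaves a quantitative question open. An authority could use many bands, add noise, correlate its messages, or conceal what it knows about the number of seats. If such a policy were vastly better for rational students, the case for transparency would depend heavily on the mistakes seen in the laboratory. How much could an authority be giving up?

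We answer this question in the two-school market with any finite number of students. Learning costs and the distribution of match values may differ across students, as independent and identically distributed private types. We allow every policy that sends signals about priorities and capacity before learning takes place, and every equilibrium of that policy. The benchmark is the maximum-information equilibrium under full disclosure. Welfare is measured as surplus over assigning everyone to the unconstrained school.

Our first result is that the worst-case factor is exactly three (Theorem 1). It requires a regularity condition, which holds when the designer knows the capacity or its distribution has a nondecreasing hazard rate. If the scarce school always fills under full disclosure, the same factor applies to the gain over an economy in which nobody learns. Full disclosure then secures at least a third of the gain that any policy can deliver. A six-student market with the payoffs of the Artemov–Pan experiment shows that a third is all it can guarantee.

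Our second result gives the sharp rate at which the advantage disappears (Theorem 2). With a fixed capacity $q$, the worst-case factor is
$$1+\sqrt{\frac{\ln q}{q}}+O\!\left(\frac1{\sqrt q}\right).$$
The upper bound is uniform over the number of students and the distribution of types. The lower bound uses a common cost and two bands. For large schools, therefore, heterogeneity and elaborate signals add nothing to the leading term of the worst-case advantage.

Neither result holds because full disclosure is nearly efficient. At every fixed capacity, a planner who could order students to learn would outperform it by an unbounded factor. The theorems show that disclosure cannot recover most of that loss. Some restriction on capacity is needed, however. When the designer does not know which of two very different capacities will be realized, pooling can outperform full disclosure by an arbitrarily large factor (Proposition 4).

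### 1.1 Related Literature

The closest paper is Artemov and Pan (2026). We take from it the model, the formula for the value of learning, the idea of pooling priorities, and the observation that learning travels down the priority order like a row of dominoes. They compare three particular policies, in a three-student market and in a continuum market. We bound all policies at once and show that the bounds are sharp.

Their paper belongs to a literature on information acquisition in matching. Bade (2015) characterizes serial dictatorship when information is endogenous. Artemov (2021) and Maxey (2024) study the externality that learning creates when preferences have a common component. Noda (2022) applies information design to random serial dictatorship and constructs economies in which full disclosure is inefficient. The 2017 version of that paper also examines the worst-case loss. There, full disclosure reveals each agent's realized choice set. Here it reveals her rank before anyone has chosen.

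A second strand bounds the value of signaling. Nachbar and Xu (2020) show that the advantage of signaling over full information is at most the price of anarchy. That approach gives no constant in our market, where the gap to the first best is unbounded. Anunrojwong, Iyer, and Manshadi (2020) bound the advantage of signaling over full information in a queue with homogeneous users. Our class of policies is the standard one of Kamenica and Gentzkow (2011) and Bergemann and Morris (2016).

Finally, concealing an agent's position to encourage information acquisition appears in the voting model of Gershkov and Szentes (2009). Naghizadeh and Wang (2026) compare revealed and hidden school-choice lotteries when students know their preferences and submit short lists. Disclosure in their model affects where students apply, whereas in ours it affects who learns.

## 2 Setup and Equilibrium Analysis

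### 2.1 Setup

There are $n$ students and two schools. School A has $Q\ge1$ seats, where $Q$ may be random. School B can admit everyone.

Each student privately knows her type $(c,p,\Delta)$, with $c\ge0$, $0<p<1$, and $\Delta>0$. Types are independent and identically distributed, with $\mathbb E\Delta<\infty$. School A is worth 1. School B is worth $1+\Delta/p$ with probability $p$ and $-(p+\Delta)/(1-p)$ otherwise, independently across students. Its expected value is therefore zero. A student can observe its realized value by paying $c$.

The payoffs in the Artemov–Pan experiment are 30 for A and either 40 or 10 for B. After subtracting 25 and dividing by 5, they correspond to $p=1/2$ and $\Delta=1$.

The priority order is uniformly random. Students first decide simultaneously whether to learn. They then choose, in priority order, the best school still available. We say that a student *demands* A if she would take it when offered. This happens when she is uninformed or has learned that B is a poor fit. School A is available to her if and only if fewer than $Q$ students ahead of her demand it.

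Welfare $W$ is the expected sum of payoffs, net of learning costs. If nobody learns, it equals $W_0=\mathbb E\min\{n,Q\}$. We say that A *fills* if $\min\{n,Q\}$ seats are taken with probability one.

### 2.2 Disclosure Policies

The designer observes the priority order and a finite-valued state $\omega$, which contains whatever the designer knows about $Q$. The order, the pair $(Q,\omega)$, and the profile of types and values are mutually independent.

A *policy* draws signals $(s_1,\dots,s_n)$ from any joint distribution that depends on the order and on $\omega$. Student $i$ observes $s_i$ before deciding whether to learn. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed, of the learning game. Full disclosure, called *Known* as in Artemov and Pan (2026), tells each student her rank and $\omega$.

Let $S_\omega(x)=\Pr(Q>x\mid\omega)$. Capacity is *regular* if, for every $\omega$ and all integers $x,y\ge0$,
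$$S_\omega(x+y)\le S_\omega(x)\,S_\omega(y). \tag{1}$$
This is the "new better than used" condition of reliability theory (Barlow and Proschan, 1975). It holds whenever the conditional hazard rate of $Q$ is nondecreasing. In particular, it holds whenever the designer knows $Q$, whatever the students' prior.

### 2.3 Preliminaries

Fix a policy and an equilibrium. A *realization* consists of the order, the state $\omega$, and all the signals. Given a realization, students demand A independently of one another and of $Q$. Student $i$ does so with a probability $d_i$ that depends only on $s_i$.

We distinguish two admission chances. Student $i$'s *actual chance* $\alpha_i$ is the probability that A is available to her, given the realization. Her *perceived chance* is
$$m_i=\mathbb E[\alpha_i\mid s_i].$$

Taking expectations over types, define
$$h(m)=1-\mathbb E\big[p\,\mathbf 1\{m\Delta\ge c\}\big],\qquad \varphi(m)=1+\mathbb E(\Delta-c/m)^+,\qquad \psi=\varphi-h,$$
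with $\varphi(0)=1$. The function $h$ is positive and nonincreasing. The functions $\varphi$ and $\psi$ are nonnegative and nondecreasing. For a function $f$ on $[0,1]$, write
$$V(f)=\mathbb E\sum_{i=1}^n m_if(m_i).$$

**Lemma 1.** *In every equilibrium, $d_i\ge h(m_i)$, $W=V(\varphi)$, and $W-W_0\le V(\psi)$. The last inequality is an equality if indifferent students learn and A fills.*

*Proof.* An uninformed student expects $m_i$. An informed student, whose value of B is $u$, expects
$$\mathbb Eu+m_i\,\mathbb E(1-u)^+-c=m_i(1+\Delta)-c,$$
as in Lemma 1 of Artemov and Pan (2026). She therefore learns only if $m_i\Delta\ge c$. This gives $d_i\ge h(m_i)$, with equality if indifferent types learn. Averaged over her type, her payoff is $m_i+\mathbb E(m_i\Delta-c)^+=m_i\varphi(m_i)$. Hence
$$W=V(\varphi)=\mathbb E\sum_i m_id_i+\mathbb E\sum_i m_i\big(\varphi(m_i)-d_i\big).$$
The first term is the expected number of seats taken, which is at most $W_0$. The second is at most $V(\psi)$. Both bounds are attained under the stated conditions. ∎

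Several constructions below use identical students with $\Delta=1$. For them, the equality case of Lemma 1 reads
$$W-W_0=\mathbb E\sum_{i:\,m_i\ge c}(p\,m_i+m_i-c). \tag{2}$$

### 2.4 Known Priorities

For each $\omega$, define
$$a_1=1,\qquad h_k=h(a_k),\qquad a_{k+1}=\mathbb E\,S_\omega(X_k), \tag{3}$$
where $X_k$ is a sum of independent Bernoulli variables with means $h_1,\dots,h_k$. We run this recursion for all $k\ge1$, including $k>n$. The sequence $a_k$ is nonincreasing, so $h_k$ is nondecreasing.

**Proposition 1.** *Under Known, there is a unique equilibrium in which indifferent students learn. The student of rank $k$ has admission chance $a_k$ and demands A with probability $h_k$. No equilibrium of Known has more learning or higher welfare.*

*Proof.* A student's chance depends only on those ahead of her, so the first two statements follow by induction on rank. In any other equilibrium, the same induction and Lemma 1 show that rank $k$ has chance at most $a_k$ and demand probability at least $h_k$. Both the incentive to learn and the payoff $m\varphi(m)$ increase with the chance $m$. ∎

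This maximum-information equilibrium is our benchmark. If $c/\Delta$ has no atoms, it is the only equilibrium of Known up to null sets. We write $W_K$ for its welfare and
$$V_K(f)=\mathbb E\sum_{k=1}^n a_kf(a_k).$$
School A fills under Known if, for example, $Q$ is bounded, $c/\Delta$ is bounded away from zero, and $n$ is large enough. In that case the last $Q$ students do not learn.

### 2.5 Coarse Priorities

We next construct markets in which pooling triples the gain from learning. The idea is that three consecutive ranks can have an average chance slightly above the chance of the second. A cost between these two numbers deters the second student when she knows her rank, but deters none of the three when they are pooled.

**Proposition 2.** *There is a sequence of markets with six identical students, $p=1/2$, $\Delta=1$, and regular capacity, in which A fills under Known and pooling the top three ranks has an equilibrium with $(W-W_0)/(W_K-W_0)\to3$.*

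*Proof.* Let $\omega$ be uninformative. For $\beta\in(0,1)$, let $S(x)=\beta^x$ for $x\le2$ and $S(x)=0$ for $x\ge3$. Condition (1) holds. Put $\gamma=(1+\beta)/2$.

If the top three students learn, their chances are $1$, $\gamma$, and $\gamma^2$. The average $m$ of these numbers exceeds $\gamma$. Choose $c\in(\gamma,m)$.

Under Known, only the first student learns. When students are told only whether they are in the top three, it is an equilibrium for exactly those three to learn, since the others have chance at most $\gamma^2<c$. School A fills in both cases. As $\beta\to1$, both $m$ and $c$ tend to 1. By (2), the two gains tend to $1/2$ and $3/2$. ∎

To triple welfare itself, we repeat this step on many scales.

**Proposition 3.** *For every $L\ge1$, there is a sequence of markets with one seat, $3L+1$ students, common $p$ and $\Delta$, and $L$ possible costs, in which A fills under Known, $W_K\to L+1$, and pooling consecutive triples has an equilibrium with $W\to3L+1$.*

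*Proof.* Let $0<\varepsilon\le1/16$. Set $\eta_{L+1}=1$, $\eta_L=\varepsilon$, and $\eta_{l-1}=\eta_l^3$ for $2\le l\le L$. Define
$$P_l=\prod_{j<l}(1-\eta_j),\qquad \bar m_l=P_l^3\Big(1-\eta_l+\frac{\eta_l^2}{3}\Big).$$
Here $\bar m_l$ is the average chance in the $l$-th triple when, for every $j$, each member of the $j$-th triple demands A with probability $\eta_j$.

Fix $l\le L$. Clearly $\bar m_l<P_l$. Since $\sum_{j<l}\eta_j\le2\eta_l^3$, we have $P_l^2\ge1-4\eta_l^3\ge1-\eta_l^2/4$. Therefore
$$\frac{\bar m_l}{P_{l+1}}=P_l^2\Big(1+\frac{\eta_l^2}{3(1-\eta_l)}\Big)\ge\Big(1-\frac{\eta_l^2}4\Big)\Big(1+\frac{\eta_l^2}3\Big)>1 .$$
We can thus choose costs $c_1,\dots,c_L$ with
$$1=P_1>\bar m_1>c_1>P_2>\bar m_2>c_2>\dots>c_L>P_{L+1}.$$
Let $\Delta=1$, $p=1-\eta_1$, and $\Pr(c=c_l)=(\eta_{l+1}-\eta_l)/p$. These probabilities sum to one. They give $h(P_l)=h(\bar m_l)=\eta_l$ for $l\le L$, and $h(m)=1$ for $m<c_L$.

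Under Known, (3) yields $a_l=P_l$ for $l\le L+1$. Student $L+1$ never learns, so A fills and all later chances are zero.

Now tell each of the first $3L$ students which triple she is in, and tell the last student that she is last. Because $h(\bar m_l)=\eta_l$, there is an equilibrium in which the $l$-th triple has perceived chance $\bar m_l$. The last student has chance $P_{L+1}^3$.

As $\varepsilon\to0$, all these positive chances and all costs tend to 1. Each student with a positive chance therefore has a payoff tending to 1. ∎

## 3 Welfare Comparison

### 3.1 The Factor Three

A general policy is hard to analyze because a student's perceived chance can be far above her actual chance in a given realization. The first lemma shows that we can account for her perceived chance using only realizations in which she is not too optimistic.

**Lemma 2.** *If a random variable $\alpha\in[0,1]$ has mean $m$, then*
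$$m\le\mathbb E\big[\alpha\,\mathbf 1\{\alpha\ge m\}+m\,\mathbf 1\{\alpha\ge m^2\}\big].$$

*Proof.* The case $m=1$ is immediate. For $m<1$, we claim that pointwise
$$\alpha-m^2\le(1-m)\big(\alpha\,\mathbf 1\{\alpha\ge m\}+m\,\mathbf 1\{\alpha\ge m^2\}\big).$$
If $\alpha<m^2$, the left side is negative. If $m^2\le\alpha<m$, it is below $m(1-m)$. If $\alpha\ge m$, the inequality reduces to $\alpha m\le m$. Take expectations and divide by $1-m$. ∎

The second lemma compares the students who are not too optimistic with the ranks under Known.

**Lemma 3.** *Suppose capacity is regular. Fix an equilibrium, a realization, and an integer $t\ge1$. List the students with $\alpha_i\ge m_i^t$ in priority order. For every $k\ge1$, each student beyond position $t(k-1)$ on this list satisfies $\alpha_i\le a_k^t$ and $m_i\le a_k$.*

*Proof.* We use induction on $k$. The claim holds for $k=1$ because $a_1=1$.

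Suppose it holds up to $k$. For each $l\le k$, the students in positions $t(l-1)+1,\dots,tl$ have $m_i\le a_l$. By Lemma 1, they demand A with probability at least $h_l$.

Consider a student $i$ beyond position $tk$. The number of demands ahead of her stochastically dominates a sum of $t$ independent copies $X_k^{(1)},\dots,X_k^{(t)}$ of $X_k$. By (1) and (3),
$$m_i^t\le\alpha_i\le\mathbb E\,S_\omega\big(X_k^{(1)}+\dots+X_k^{(t)}\big)\le\big(\mathbb E\,S_\omega(X_k)\big)^t=a_{k+1}^t .$$
This is the claim for $k+1$. ∎

**Theorem 1.** *Suppose capacity is regular. For every number of students, every type distribution, every policy, and every equilibrium of that policy:*

*(i) $W\le3W_K$;*

*(ii) if A fills under Known, then $W-W_0\le3(W_K-W_0)$.*

*Neither constant can be lowered, even in markets with one seat. In (ii), it cannot be lowered even with four identical students.*

*Proof.* Let $f$ be nonnegative and nondecreasing. Apply Lemma 2 conditionally on $s_i$, multiply by $f(m_i)$, take expectations, and sum over students:
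$$V(f)\le\mathbb E\Bigg[\sum_{i:\,\alpha_i\ge m_i}\alpha_if(m_i)+\sum_{i:\,\alpha_i\ge m_i^2}m_if(m_i)\Bigg].$$
Fix a realization. By Lemma 3 with $t=1$, the $k$-th term of the first sum is at most $a_kf(a_k)$. By Lemma 3 with $t=2$, terms $2k-1$ and $2k$ of the second sum are each at most $a_kf(a_k)$. Each sum has at most $n$ terms. Hence
$$V(f)\le V_K(f)+2V_K(f)=3V_K(f).$$
By Lemma 1, taking $f=\varphi$ proves (i), and taking $f=\psi$ proves (ii).

In Proposition 3, $W/W_K\to(3L+1)/(L+1)$, which approaches 3 as $L$ grows. For $L=1$ there are four identical students and $W_0=1$, so the ratio of gains tends to 3. ∎

The proof explains the number three. Students who do not overestimate their chances use up seats at least as fast as students under Known, so together they account for at most one copy of the benchmark. Students whose actual chance is at least the square of their perceived chance can stretch the domino sequence to at most twice its length, so they account for at most two copies. Bayes' rule, through Lemma 2, ensures that these two accounts cover all of welfare.

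### 3.2 Large Schools

Suppose now that $Q=q$ is fixed. Let $\rho(q)$ be the supremum of $W/W_K$ over all numbers of students, type distributions, policies, and equilibria. Let $\rho_0(q)$ be the corresponding supremum of $(W-W_0)/(W_K-W_0)$, over markets in which A fills under Known and $W_K>W_0$. Theorem 1 gives $\rho(1)=\rho_0(1)=3$.

Lemma 3 duplicated every student. With many seats, duplicating only every $M$-th student already multiplies the risk of rejection by a large factor. The next lemma, proved in Appendix A, makes this precise for arbitrary demand probabilities. For integers $1\le M<q$, let
$$\kappa=\exp\left(\frac{(q-M)^2}{2q(M+1)^2}\right)>1. \tag{4}$$

**Lemma 4.** *Let $0<h_1\le\dots\le h_k\le1$. Let $X$ be a sum of independent Bernoulli variables with these means. Let $Z$ be an independent sum of independent Bernoulli variables with means $h_l$, one for each multiple $l\le k$ of $M$. If $\mathbb E[X+Z]\le q-2$, then*
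$$\Pr(X+Z\ge q)\ge\kappa\,\Pr(X\ge q).$$

**Theorem 2.** *For every fixed capacity $q\ge16$ and every integer $1\le M<q$,*
$$\max\{\rho(q),\rho_0(q)\}\le\frac{1+1/M+3/\sqrt q}{1-1/\kappa}. \tag{5}$$
*As $q\to\infty$, both $\rho(q)$ and $\rho_0(q)$ equal*
$$1+\sqrt{\frac{\ln q}{q}}+O\!\left(\frac1{\sqrt q}\right). \tag{6}$$
*Expression (6) remains valid if the suprema are restricted to identical students and policies with two bands.*

*Proof.* We first prove the upper bound. Fix an equilibrium and a nonnegative, nondecreasing $f$.

*Step 1: discarding very optimistic students.* Call student $i$ *realistic* in a realization if $1-\alpha_i\le\kappa(1-m_i)$. By Markov's inequality, she fails to be realistic with probability at most $1/\kappa$ given $s_i$. When she fails, $\alpha_i<m_i$. Such realizations therefore contribute at most $m_i/\kappa$ to $\mathbb E[\alpha_i\mid s_i]=m_i$. It follows that
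$$(1-1/\kappa)\,V(f)\le\mathbb E\sum_{i\text{ realistic}}\alpha_if(m_i). \tag{7}$$

*Step 2: comparison with Known.* Let $Y_k=X_k+Z_k$, where $Z_k$ is built as in Lemma 4 from the sequence $h_1,\dots,h_k$ in (3). Thus $Y_k$ has $N_k=k+\lfloor k/M\rfloor$ summands. Let $r$ be the first index with $\mathbb EY_r>q-2$. It exists because $h_k\ge h_1>0$, and it satisfies $\mathbb EY_r\le q$.

Fix a realization and list the realistic students in priority order. We claim that, for $1\le k\le r$,
$$\text{each student beyond position }N_{k-1}\text{ has }\alpha_i\le a_k\text{ and }m_i\le a_k. \tag{8}$$
This is trivial for $k=1$. Suppose it holds up to $k$. For $l\le k$, the students in positions $N_{l-1}+1,\dots,N_l$ then demand A with probability at least $h_l$. If the list has $N_k$ or more members, the demands of the first $N_k$ therefore stochastically dominate $Y_k$.

Any later student has $\alpha_i\le\Pr(Y_k<q)\le a_{k+1}$. If $k<r$, Lemma 4 also gives
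$$\kappa(1-m_i)\ge1-\alpha_i\ge\Pr(Y_k\ge q)\ge\kappa(1-a_{k+1}),$$
so $m_i\le a_{k+1}$. This proves (8).

By (8), the first $N_r$ positions contribute to the sum in (7) at most
$$\sum_{k\le n}\big(1+\mathbf 1\{M\text{ divides }k\}\big)\,a_kf(a_k)\le(1+1/M)\,V_K(f), \tag{9}$$
because $a_kf(a_k)$ is nonincreasing in $k$.

*Step 3: the remaining students.* Suppose the list extends beyond position $N_r$, so that $n>r$. Since $\mathbb EY_r>q-2$ and $\operatorname{Var}Y_r\le q$,
$$\mathbb E(q-Y_r)^+\le2+\tfrac12\,\mathbb E|Y_r-\mathbb EY_r|\le2+\tfrac12\sqrt q\le\sqrt q .$$
The listed students beyond position $N_r$ thus take at most $\sqrt q$ seats in expectation. That is, $\sum\alpha_id_i\le\sqrt q$ over these students. By (8), each has $m_i\le a_r$ and hence $d_i\ge h_r$. Their contribution to (7) is at most $f(a_r)\sqrt q/h_r$.

To compare this with the benchmark, note that
$$V_K(f)\ge\frac{f(a_r)}{h_r}\sum_{k\le r}a_kh_k=\frac{f(a_r)}{h_r}\,\mathbb E\min\{q,X_r\}.$$
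The function $\min\{q,\cdot\}$ is subadditive, and $X_r$ stochastically dominates $Z_r$. Hence
$$\mathbb E\min\{q,X_r\}\ge\tfrac12\,\mathbb E\min\{q,Y_r\}\ge\tfrac12(q-\sqrt q)\ge q/3 .$$
The remaining students therefore contribute at most $3V_K(f)/\sqrt q$. Together with (7), (9), and Lemma 1, this proves (5).

For large $q$, take $M=\lfloor\sqrt{q/\ln q}\rfloor-1$. Then $\ln\kappa\ge\frac12\ln q-o(1)$ and $1/M=\sqrt{(\ln q)/q}+O((\ln q)/q)$. This gives the upper bound in (6).

*Step 4: the lower bound.* Let students be identical, with $\Delta=1$, $c=1-q^{-1/2}$, and $p=1-\eta$. Put
$$x=q-\sqrt q\,\big(\sqrt{\ln q}-2\big).$$
Appendix B shows that, for all large $q$,
$$\Pr(\operatorname{Poisson}(x)<q)<c. \tag{10}$$
Fix such a $q$, with $0<x<q$, and let $\eta\to0$. Set $N=\lfloor q/\eta\rfloor$, $k=\lceil x/\eta\rceil$, and $n=N+q$.

When all students ahead of her learn, rank $j$ has chance $b_j=\Pr(\operatorname{Bin}(j-1,\eta)<q)$. By (10) and the Poisson limit, $b_{k+1}<c$ for small $\eta$. So at most $k\le N$ students learn under Known, and A fills. By (2),
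$$W_K-q\le k\,(1+q^{-1/2}).$$

Now tell each student only whether she is among the top $N$. Suppose these $N$ students learn, and let $T\sim\operatorname{Bin}(N,\eta)$. Since $\mathbb ET=N\eta\le q$, their perceived chance is
$$\frac1N\sum_{j\le N}b_j=\frac{\mathbb E\min\{T,q\}}{N\eta}\ge1-\frac{\mathbb E|T-N\eta|}{2N\eta}\ge1-\frac1{2\sqrt{N\eta}}>c .$$
The other students have chance at most $b_{N+1}<c$. It is therefore an equilibrium for exactly the top $N$ to learn. School A fills, and (2) gives $W-q\ge Npc$.

As $\eta\to0$, both welfare ratios have lower limit at least
$$\frac qx\cdot\frac{1-q^{-1/2}}{1+q^{-1/2}}=1+\sqrt{\frac{\ln q}q}+O\!\left(\frac1{\sqrt q}\right).$$
This completes the proof. ∎

The logarithm arises as follows. A pool whose expected demand equals capacity exposes its average member to a rejection risk of order $q^{-1/2}$. A student who knows her rank faces that much risk when expected demand ahead of her is still about $\sqrt{q\ln q}$ below capacity. Pooling extends learning over this interval. The upper bound shows that no policy gains more, to leading order.

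### 3.3 Scope of the Bounds

We first show that regularity cannot be dropped. The example uses a two-point capacity distribution, as does the continuum model of Artemov and Pan (2026).

**Proposition 4.** *Let $Q$ equal 1 or $D$ with equal probability, and let $\omega$ be uninformative. For each $p\in(0,1)$ and all large $D$, there is a market with identical students in which A fills under Known and a two-band policy has an equilibrium with*
$$\frac{W-W_0}{W_K-W_0}=\Omega\!\left(\frac D{\ln D}\right),\qquad \frac W{W_K}\ge1+\frac p{2(1-p)}-o(1),$$
*as $D\to\infty$. In particular, both ratios are unbounded over such markets.*

*Proof.* Let $\Delta=1$, $N=\lfloor D/(2(1-p))\rfloor$, $n=N+D$, and $c=\frac12+\frac1{4N}$. When all students ahead of her learn, rank $j$ has chance
$$b_j=\tfrac12\,p^{j-1}+\tfrac12\Pr\big(\operatorname{Bin}(j-1,1-p)<D\big).$$
Under Known, rank 1 learns, and rank $j$ learns only if $p^{j-1}\ge1/(2N)$. So A fills, and (2) gives $0<W_K-W_0=O(\ln D)$.

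For $j\le N$, the binomial variable has mean at most $D/2$. By the Chernoff bound, it reaches $D$ with probability at most $e^{-D/6}$. For large $D$, the average of $b_1,\dots,b_N$ is thus at least $\frac12+\frac1{2N}-e^{-D/6}>c$, while $b_{N+1}\le(1+p^N)/2<c$.

Pooling the top $N$ therefore has an equilibrium in which exactly they learn. By (2), $W-W_0\ge Np/2$. Since $W_0=(D+1)/2$, both claims follow. ∎

Second, the bounds do not extend to a planner who controls learning. Fix $Q=q$ and take identical students with $c=\Delta=1/2$. Under Known, only the top $q$ learn, so $W_K\le2q$. In a large enough market, the planner can make the top $\lfloor q/(4(1-p))\rfloor$ students learn. By Markov's inequality, each has chance at least $3/4$ and hence payoff at least $5/8$. The planner's welfare diverges as $p\to1$. By Theorem 1, welfare under every disclosure policy stays at or below $6q$.

Third, the upper bounds survive one departure from rationality. Subjects in Artemov and Pan (2026) are on average willing to pay less for information than theory predicts. Suppose each type includes a threshold $\theta\ge c/\Delta$, the same under every policy, and that a student learns exactly when her perceived chance is at least $\theta$. Then
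$$h(m)=1-\mathbb E\big[p\,\mathbf 1\{m\ge\theta\}\big],\qquad\varphi(m)=1+\mathbb E\big[(\Delta-c/m)\,\mathbf 1\{m\ge\theta\}\big].$$
These functions keep the signs and monotonicity used above. The upper bounds in both theorems therefore hold with the same proofs, provided that perceived chances still obey Bayes' rule.

## 4 Conclusion

We have determined how far partial disclosure can improve on full disclosure in a two-school market with independent, identically distributed private types. With regular capacity, the worst-case factor is three. With a fixed capacity $q$, the worst-case advantage is asymptotically $\sqrt{(\ln q)/q}$.

These results add a theoretical argument to the experimental case for transparency. At a large school with a known number of seats, disclosure sacrifices a vanishing share of attainable welfare even when students make no mistakes. Large gains from concealment require either few seats or uncertainty about capacity.

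We have not determined $\rho(q)$ exactly for any $q\ge2$. Our bounds also leave out markets with several scarce schools, and designers who observe students' types or update their messages as choices are made.

## Appendix A: Proof of Lemma 4

We use one known fact, which follows from Darroch's (1964) theorem on the mode. If $R$ is a sum of independent Bernoulli variables and $j\ge\mathbb ER$ is an integer, then
$$\Pr(R=j)\ge\Pr(R=j+1). \tag{11}$$

We may assume that $\Pr(X\ge q)>0$. Let $J$ be the set of multiples of $M$ in $\{1,\dots,k\}$. We add the duplicated variables gradually. For $z\in[0,1]$, let $T_z$ be the sum of independent Bernoulli variables of two kinds: an original $l$ with mean $h_l$ for each $l\le k$, and a copy $l'$ with mean $zh_l$ for each $l\in J$. Put
$$g(z)=\Pr(T_z\ge q)>0,\qquad\mu_z=\mathbb ET_z\le q-2 .$$
We must show that $g(1)\ge\kappa\,g(0)$.

*Comparing summands.* Fix $z$ and write $T=T_z$. For a summand $j$, let $x_j$ be its mean and $T^{-j}$ the sum of the other summands. Define
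$$D_j=\Pr(T^{-j}=q-1),\qquad\pi_j=x_jD_j .$$
Thus $\pi_j$ is the probability that summand $j$ equals 1 and $T=q$. In particular,
$$\pi_j\le\Pr(T=q),\qquad\sum_j\pi_j=q\Pr(T=q).$$
Take two distinct summands with $x_i\le x_j$, and let $R$ be the sum of the rest. Then
$$\pi_j-\pi_i=(x_j-x_i)\Pr(R=q-1)\ge0,$$
$$D_i-D_j=(x_j-x_i)\big[\Pr(R=q-2)-\Pr(R=q-1)\big]\ge0,$$
where the last inequality uses (11) and $\mathbb ER\le q-2$.

*The derivative.* For each $l\in J$, group the originals $l-M+1,\dots,l$ with the copy $l'$. Each group has $M+1$ members, and none has a larger mean than $l$. Fewer than $M$ summands are left ungrouped. Hence
$$q\Pr(T=q)\le(M+1)\sum_{l\in J}\pi_l+M\Pr(T=q).$$
Since $D_{l'}\ge D_l$,
$$g'(z)=\sum_{l\in J}h_lD_{l'}\ge\sum_{l\in J}\pi_l\ge\frac{q-M}{M+1}\Pr(T=q). \tag{12}$$

*The hazard rate.* We have
$$q\Pr(T\ge q+1)\le\mathbb E\big[T\,\mathbf 1\{T\ge q+1\}\big]=\sum_jx_j\Pr(T^{-j}\ge q)\le\mu_z\,g(z).$$
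So $\Pr(T=q)\ge(1-\mu_z/q)\,g(z)$. With (12), this gives
$$\frac{d}{dz}\ln g(z)\ge\frac{q-M}{M+1}\Big(1-\frac{\mu_z}q\Big). \tag{13}$$

*Integration.* Let $\zeta=\sum_{l\in J}h_l$. The same grouping gives $\mu_1\le(M+1)\zeta+M$. Therefore
$$\int_0^1\mu_z\,dz=\mu_1-\frac\zeta2\le\mu_1-\frac{\mu_1-M}{2(M+1)}\le q-\frac{q-M}{2(M+1)},$$
where the last step uses $\mu_1\le q$. Integrating (13) yields
$$\ln\frac{g(1)}{g(0)}\ge\frac{(q-M)^2}{2q(M+1)^2}=\ln\kappa .$$
This proves the lemma. ∎

## Appendix B: Proof of Inequality (10)

The Poisson and gamma distributions are related by
$$\Pr(\operatorname{Poisson}(x)\ge q)=\int_0^x\frac{u^{q-1}e^{-u}}{(q-1)!}\,du .$$
The integrand is increasing on $[0,q-1]$, and $\sqrt q<x\le q-1$ for large $q$. Let $y=\sqrt{\ln q}-1$ and $u_0=x-\sqrt q=q-y\sqrt q$. Restrict the integral to $[u_0,x]$, and use $u_0\le q$ and $q!\le e\sqrt q\,(q/e)^q$:
$$\Pr(\operatorname{Poisson}(x)\ge q)\ge\sqrt q\,\frac{u_0^qe^{-u_0}}{q!}\ge\exp\Big(-1+q\ln\big(1-y/\sqrt q\big)+y\sqrt q\Big).$$
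The exponent equals
$$-1-\frac{y^2}2+O\!\left(\frac{y^3}{\sqrt q}\right)=-\frac12\ln q+\sqrt{\ln q}-\frac32+o(1).$$
For large $q$, the probability therefore exceeds $q^{-1/2}=1-c$, which is (10). ∎
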